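# Saturation of quotient linear regression for elastic curves: $k$ covariates can fit order $k^2$ nearby plane curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the quotient linear model for plane curves modulo re-parametrization is locally saturated, that is, able to reproduce arbitrary small noise. An ordinary linear model with $k$ covariates interpolates at most $k+1$ arbitrary responses. Consider instead small perturbations of a regular $C^2$ plane curve whose curvature is non-zero almost everywhere. We show that the elastic model with unrestricted coefficient functions is saturated exactly when the design points lie on an ellipsoid and impose independent conditions on quadratic polynomials. This allows up to $k(k+3)/2$ curves, and it includes the additive model for two factors with one curve per cell.

For positively curved plane curves with a common range of tangent angles, whose radii of curvature deviate from those of a template by a relative amount of at most $\sigma$, the largest number of curves that a design can always fit with residual infimum zero is of order $k\min\{k,\sigma^{-2}\}$. For Gaussian covariates, recent results on ellipsoid fitting place the saturation threshold at $n\sim k^2/4$. For regular analytic curves in three or more dimensions and designs in general position, saturation fails once $n\ge 4k+3$.

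## 1 Introduction: Degrees of freedom of elastic regression

Much of the theory of linear regression rests on counting parameters. With an intercept and $k$ covariates, least squares reproduces arbitrary responses only if the sample size $n$ is at most $k+1$. Its expected in-sample error is at most $(k+1)/n$ times the noise variance. The same holds for responses in a Hilbert space, and this count underlies the adjusted coefficient of determination.

This paper asks what becomes of the count when the responses are curves modulo re-parametrization. Steyer, Stöcker and Greven (2023) introduced quotient linear regression for such data. Curves are represented by their square-root-velocity (SRV) transforms (Srivastava et al., 2011), the predictor is affine in the covariates, and every observation is aligned to its own fitted value. They prove consistency for a fixed model and existence of minimizers in finite-dimensional model spaces. For inference and model selection they adopt the Fréchet coefficient of determination of Petersen and Müller (2019), with its permutation test and its adjustment by $n-k-1$. It is natural to hope that consistency can be sharpened to an error bound of the classical size $k/n$, which would support that adjustment.

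We show that this is impossible. Alignment lets a linear model imitate a quadratic one. A fitted curve can traverse a short piece of its path in several stages, each governed by a different affine function of the covariates. The lengths of the stages add, so the total length is a sum of squares of affine functions. In the plane, alignment also converts a small change of tangent direction into a change of local length. Together, these two effects make the model far more flexible than its number of coefficients suggests.

Our main result is an exact criterion for saturation near a regular $C^2$ plane curve with almost everywhere non-zero curvature (Theorem 2.6). The criterion depends on the design alone and admits up to $k(k+3)/2$ observations. We complement it with matching bounds at a fixed noise level (Theorem 3.2) and with sharp thresholds for Gaussian and binary covariates (Theorem 3.3). For analytic space curves and designs in general position, we prove a bound that is linear in $k$ (Theorem 2.8). All results concern the global infimum of the least-squares criterion. Spline coefficients approach this infimum as knots are added, but we do not claim that it is attained for smooth data.

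Several lines of work are related. Calissano et al. (2022) use a quotient linear model for networks. Matteo et al. (2026) and Pfeuffer et al. (2026) develop nonlinear regression methods for elastic shapes. Devilliers et al. (2017) show that alignment biases template estimation. Our effect is different, since it occurs in a correctly specified model whose target is the Fréchet mean itself. Janson et al. (2015) point out that non-convex least-squares fits can have more degrees of freedom than parameters. To our knowledge, the number of curves that an elastic linear model can interpolate has not been determined before.

The freedom to re-parametrize along straight pieces is central to Lahiri et al. (2015), and Bruveris (2016) shows that optimal alignments need not exist. Our construction by rapid alternation is an instance of relaxation (Young, 1969), and gaining length by oscillation goes back to Nash (1954). For Gaussian designs, our criterion leads to the ellipsoid fitting conjecture of Saunderson et al. (2013). It was proved by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026), and we use the last of these as an input.

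Section 2 develops the criterion, and Section 3 counts the curves that can be fitted. Section 4 draws consequences for inference, and Section 5 concludes. All proofs are in the appendix.

## 2 Saturation of quotient linear models and the particular case of plane curves

Let $\mathbb L_2=L^2([0,1],\mathbb R^d)$. An absolutely continuous curve $y$ is represented, up to translation, by its SRV transform $q=\dot y/\sqrt{|\dot y|}$, and $\|q\|^2$ is its length. The group $\Gamma$ of increasing $C^1$ diffeomorphisms of $[0,1]$ acts by the linear isometries $q*\gamma=(q\circ\gamma)\sqrt{\dot\gamma}$. The elastic distance $\mathrm d([p],[q])=\inf_{\gamma\in\Gamma}\|p-q*\gamma\|$ therefore satisfies
$$
\big|\|p\|-\|q\|\big|\le \mathrm d([p],[q])\le\|p-q\|. \tag{1}
$$
We have $[q*\gamma]=[q]$ also when $\gamma$ is only a weakly increasing, absolutely continuous surjection of $[0,1]$ (Bruveris, 2016, Proposition 7 and Corollary 9).

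A *design* is a list $x_1,\dots,x_n\in\mathbb R^k$ with $k\ge1$. The quotient linear model uses the predictors $\varphi(x)=\beta_0+\sum_{j=1}^k x^{(j)}\beta_j$ with $\beta_j\in\mathbb L_2$. Its residual sum of squares is
$$
\mathrm{RSS}(q_1,\dots,q_n)=\inf_{\varphi}\sum_{i=1}^n \mathrm d([q_i],[\varphi(x_i)])^2 .
$$
We call the sum on the right the *loss* of $\varphi$. We write $\mathrm{RSS}_K$ for the infimum over coefficients that are splines of a fixed degree $m\ge0$ with $K$ equal knot intervals, and $\mathrm{TSS}$ for the infimum over constant predictors. The Fréchet coefficient of determination is $\tilde R^2=1-\mathrm{RSS}/\mathrm{TSS}$. By the triangle inequality,
$$
\Big|\sqrt{\mathrm{RSS}(p_1,\dots,p_n)}-\sqrt{\mathrm{RSS}(q_1,\dots,q_n)}\Big|\le\Big(\sum_i \mathrm d([p_i],[q_i])^2\Big)^{1/2}, \tag{2}
$$
and likewise for $\mathrm{RSS}_K$.

### 2.1 Two cones of lengths

Let $V_1\subseteq V_2\subseteq\mathbb R^n$ consist of the vectors $(h(x_i))_i$ for polynomials $h$ of degree at most one and at most two, respectively. Squares and inequalities of vectors are taken entrywise, and $\mathbf 1=(1,\dots,1)$.

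**Definition 2.1** (Ellipsoidal design). A design *lies on an ellipsoid* if $(x_i-x_0)^\top A(x_i-x_0)=1$ for all $i$, for some $x_0\in\mathbb R^k$ and some positive definite $A$. It is *ellipsoidal* if, in addition, $V_2=\mathbb R^n$.

Dummy-coded categorical covariates take values in $\{0,1\}^k$, so such designs always lie on a sphere.

We work with two convex cones $\mathcal C\subseteq\mathcal P\subseteq V_2$:
$$
\mathcal P=\Big\{\sum_r u_r^2: u_r\in V_1\Big\},\qquad
\mathcal C=\Big\{\sum_r u_r^2: u_r\in V_1,\ u_r\ge0\Big\}.
$$
With $z_i=(1,x_i)\in\mathbb R^{k+1}$, we have $\mathcal P=\{(z_i^\top Gz_i)_i:G\succeq0\}$. Each cone is generated by a compact subset of the hyperplane $\sum_i\rho_i=1$. Hence both are closed, and by Carathéodory's theorem $n$ summands suffice.

The larger cone limits what the model can fit, and the smaller cone describes what it certainly fits.

**Lemma 2.2** (Lengths). *Every predictor satisfies $(\|\varphi(x_i)\|^2)_i\in\mathcal P$. If $\mathrm{RSS}(q_1,\dots,q_n)=0$, then $(\|q_i\|^2)_i\in\mathcal P$.*

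**Lemma 2.3** (Splitting). *Let $q\in\mathbb L_2$, let $\rho:[0,1]\to\mathcal C$ be bounded and measurable, and put $q_i=\sqrt{\rho_i}\,q$.*

1. *We have $\mathrm{RSS}(q_1,\dots,q_n)=0$, and $\mathrm{RSS}_K\to0$ as $K\to\infty$.*
2. *If $q$ and $\rho$ are step functions, the infimum is attained.*
3. *If the $q_i$ are $L$-Lipschitz and $K\ge n(m+1)$, then $\mathrm{RSS}_K\le 4n^3(m+1)^2L^2/K^2$.*

For example, take two binary covariates, with the cells ordered as $00,01,10,11$. The vectors $u=(0,1,1,2)$ and $u'=(2,1,1,0)$ lie in $V_1$, and $(u^2+u'^2)/2=(2,1,1,2)$. Four copies of any curve, scaled by these factors, differ by a pure interaction. Nevertheless, the model without interaction has $\mathrm{RSS}=0$.

Near $\mathbf 1$, the two cones differ by at most a logarithmic factor.

**Lemma 2.4** (Comparison of the cones).

1. *If $\mathbf 1+\xi\in\mathcal P$ and $\|\xi\|_\infty\le1$, then $\mathbf 1+\xi/\Lambda_n\in\mathcal C$, where $\Lambda_n=1+8\log(2n)$.*
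2. *If the design lies on an ellipsoid, then $\mathcal C$ contains a neighbourhood of $\mathbf 1$ in $V_2$.*
3. *The design is ellipsoidal if and only if $\mathbf 1$ is an interior point of $\mathcal P$ in $\mathbb R^n$. This holds if and only if $\mathbf 1$ is an interior point of $\mathcal C$.*

### 2.2 Saturation for plane curves

We use an infinitesimal and a non-asymptotic notion of fitting arbitrary noise.

**Definition 2.5** (Saturation). Let $q\ne0$. The model is *saturated at $q$* if, for all $v_1,\dots,v_n\in\mathbb L_2$,
$$
\mathrm{RSS}(q+\varepsilon v_1,\dots,q+\varepsilon v_n)=o(\varepsilon^2)\qquad(\varepsilon\downarrow0).
$$
For $0<\sigma<1$, let
$$
\mathcal U_\sigma(q)=\{[\sqrt\rho\,q]:\ \rho:[0,1]\to[1-\sigma,1+\sigma]\text{ measurable}\}.
$$
The design *fits level $\sigma$ at $q$* if $\mathrm{RSS}=0$ for every $n$-tuple of elements of $\mathcal U_\sigma(q)$.

Under saturation, $\tilde R^2\to1$ whenever the numbers $\langle q,v_i\rangle$ are not all equal, because $\mathrm{TSS}$ is then of order $\varepsilon^2$ by (1).

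In the plane, the set $\mathcal U_\sigma(q)$ is large. Let $y$ and $\tilde y$ be regular $C^2$ curves of positive curvature whose tangent angles run through the same interval. Parametrized by that angle, they have velocities $r(\theta)e^{\mathrm i\theta}$ and $\tilde r(\theta)e^{\mathrm i\theta}$, where $r$ and $\tilde r$ are the radii of curvature. So $[\tilde q]\in\mathcal U_\sigma(q)$ as soon as $|\tilde r/r-1|\le\sigma$. Thus $\mathcal U_\sigma(q)$ contains every curve that is sufficiently $C^2$-close to $y$ and has the same two end directions. For ovals traversed counterclockwise from their lowest point, the condition on the ends is automatic.

Lemmas 2.2 and 2.3 give, for any $q\neq0$ and any $d$,
$$
[1-\sigma,1+\sigma]^n\subseteq\mathcal C\ \Longrightarrow\ \text{the design fits level }\sigma\ \Longrightarrow\ [1-\sigma,1+\sigma]^n\subseteq\mathcal P. \tag{3}
$$

**Theorem 2.6** (Saturation criterion). *Let $q$ be the SRV transform of a regular $C^2$ plane curve whose curvature is non-zero almost everywhere. The following are equivalent:*

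- *(a) the design is ellipsoidal;*
- *(b) the model is saturated at $q$;*
- *(c) the design fits some level $\sigma>0$ at $q$.*

*If they fail, there is a unit vector $w\perp\mathbf 1$ such that, for all $v_1,\dots,v_n\in\mathbb L_2$,*
$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathrm{RSS}(q+\varepsilon v_1,\dots,q+\varepsilon v_n)\ge\|q\|^{-2}\Big(\sum_i w_i\langle q,v_i\rangle\Big)_+^2 . \tag{4}
$$
*The equivalence of (a) and (c) holds for every $q\ne0$ in every dimension.*

The implication from (a) to (b) is a special case of the next result, which allows any sample size and repeated design points.

**Theorem 2.7** (Absorption of interactions). *Let $q$ be as in Theorem 2.6, and let the design lie on an ellipsoid. For every polynomial $v:\mathbb R^k\to\mathbb L_2$ of degree at most two,*
$$
\mathrm{RSS}\big(q+\varepsilon v(x_1),\dots,q+\varepsilon v(x_n)\big)=o(\varepsilon^2).
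$$

With categorical covariates, small pairwise interactions therefore produce no lack of fit in the main-effects model, to first order.

### 2.3 Side-remark on curves in higher dimensions

In the plane, the tangent $T$ and its derivative $\dot T$ span all directions. In space they do not, and the count changes from quadratic to linear. A design is in *general position* if any $k+1$ of its points are affinely independent.

**Theorem 2.8** (Space curves). *Let $d\ge3$, and let $q$ be the SRV transform of a regular curve that is real-analytic on a neighbourhood of $[0,1]$. Let the design be in general position with $n\ge4k+3$. Then for almost all matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$,*
$$
\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}\,\mathrm{RSS}(q+\varepsilon A_1q,\dots,q+\varepsilon A_nq)>0 .
$$
*In particular, the model is not saturated at $q$.*

## 3 The number of curves that can be fitted

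### 3.1 Designs at a fixed noise level

The tolerated noise need not be tiny. Consider the additive model for two factors with $a$ and $b$ levels and one observation per cell. It has $k=a+b-2$ covariates and $n=ab$ observations.

**Lemma 3.1** (Two-way layout). *The $a\times b$ layout fits level $\sigma=(18a)^{-1/2}$ at every $q\ne0$, whatever the value of $b$.*

Up to constants, no design does better. Let $N_q(k,\sigma)$ be the largest size of a design in $\mathbb R^k$ that fits level $\sigma$ at $q$.

**Theorem 3.2** (Interpolation capacity). *For every $q\ne0$, $k\ge1$ and $0<\sigma<1$,*
$$
\tfrac1{72}\,k\min\{k,\sigma^{-2}\}\ \le\ N_q(k,\sigma)\ \le\ 148\,k\min\{k,\sigma^{-2}\}.
$$
*The largest ellipsoidal design has $k(k+3)/2$ points. Moreover, $N_q(k,\sigma)=k(k+3)/2$ for all $\sigma$ below a positive number depending only on $k$.*

Thus the more closely the curves resemble one another, the more of them the model interpolates. Only upper bounds on $N_q$ that use scaled copies of $q$ enter the proof. The two-sided estimate therefore also holds if the responses are restricted to the positively curved plane curves described after Definition 2.5.

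### 3.2 Random designs

Saturation does not require a specially chosen design.

**Theorem 3.3** (Thresholds). *Let $x_1,\dots,x_n$ be independent and identically distributed, and let $k\to\infty$ with $n/k^2\to\alpha\in(0,\infty)$. The following statements hold with probability tending to one.*

1. *Let the covariates be non-degenerate Gaussian. If $\alpha<1/4$, the design is ellipsoidal and fits level $c_\alpha/(\sqrt k\log k)$ at every $q\neq0$, for a constant $c_\alpha>0$. If $\alpha>1/4$, it is not ellipsoidal.*
2. *Let the covariates be uniform on $\{0,1\}^k$. The design is ellipsoidal if $\alpha<1/2$ and is not ellipsoidal if $\alpha>1/2$.*

By Theorem 2.6, these are the saturation thresholds for the plane curves considered there. By Theorem 3.2, the noise level in part 1 is optimal up to a factor of order $\log k$.

## 4 Consequences for inference and model selection

The adjusted coefficient of determination is $\tilde R^2_{\rm adj}=1-(1-\tilde R^2)(n-1)/(n-k-1)$.

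**Corollary 4.1** (Perfect fit to noise). *Suppose that the design fits level $\sigma$ at $q$ and that $n>k+1$.*

1. *Take any responses in $\mathcal U_\sigma(q)$ that are not all equal. Then $\tilde R^2=\tilde R^2_{\rm adj}=1$ for the data and for each of their permutations. The permutation test has $p$-value one.*
2. *Let $q_i=(1+\varepsilon\xi_i)q$, with independent uniform signs $\xi_i$ and $0<\varepsilon\le\sigma/3$. The model is correctly specified with constant regression function $[q]$, and the Fréchet variance is $\varepsilon^2\|q\|^2$. Along every minimizing sequence of predictors,*
$$
\frac1n\sum_i\mathrm d([\varphi(x_i)],[q])^2\longrightarrow\varepsilon^2\|q\|^2 .
$$

Part 2 limits any quantitative version of consistency. Suppose that the in-sample error of near-minimizers were bounded by $D(k)/n$ times the variance, for all designs and noise levels. Then Theorem 3.2 forces $D(k)\ge k(k+3)/2$ for $k\ge2$, against $D(k)=k+1$ in a Hilbert space.

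Without saturation, the additional degrees of freedom can still be counted exactly when only the size of the curves is random.

**Corollary 4.2** (Degrees of freedom). *Let the design lie on an ellipsoid, let $q\ne0$, and let $q_i=(1+\varepsilon\xi_i)q$ for a non-constant $\xi\in\mathbb R^n$. As $\varepsilon\downarrow0$, $\tilde R^2$ converges to the classical $R^2$ of the regression of $\xi$ on all polynomials of degree at most two.*

*If $\xi$ is standard Gaussian and $n>k+1$, the limit of $\tilde R^2_{\rm adj}$ has expectation*
$$
\frac{\dim V_2-k-1}{n-k-1}.
$$

For binary covariates and a design that includes every cell, the numerator is $\binom k2$. In this setting, the adjustment by $n-k-1$ does not centre the criterion at zero under the null hypothesis.

## 5 Conclusion and Outlook

Near a plane curve with almost everywhere non-zero curvature, the elastic linear model can have the flexibility of a quadratic model. Saturation is decided by an ellipsoid through the design points, and the interpolation capacity at noise level $\sigma$ is of order $k\min\{k,\sigma^{-2}\}$.

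The fits we construct oscillate in the curve parameter. A small number of knots or a roughness penalty can exclude them, so these choices affect the degrees of freedom with respect to the covariates as well as the smoothness of the curves. We make no claim about the local minima found by alternating algorithms. The hippocampus study of Steyer et al. (2023), with $n=239$ and $k=3$, is far from saturation.

It remains open whether the logarithm in Theorem 3.3 can be removed, and what the exact threshold is for space curves. It would also be useful to know the capacity as a joint function of $k$ and the number of knots.

## A Proofs and Computations

### A.1 Proof of Lemma 2.2

We have $\|\varphi(x_i)\|^2=z_i^\top Gz_i$, where $G=(\langle\beta_j,\beta_l\rangle)_{j,l}\succeq0$. If $\mathrm{RSS}=0$, then by (1) these vectors converge to $(\|q_i\|^2)_i$ along a minimizing sequence. The claim follows because $\mathcal P$ is closed. ∎

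### A.2 Proof of Lemma 2.3

*Part 2.* Let $q=v_l$ and $\rho=\rho^l$ on the intervals $I_l=[t_{l-1},t_l)$ of a finite partition. Write
$$
\rho^l_i=\sum_{r=1}^n h_{lr}(x_i)^2,
$$
with affine functions $h_{lr}$ that are non-negative on the design. Choose scalar functions $b_{l1},\dots,b_{ln}\ge0$, supported in non-overlapping subintervals of $I_l$, with $\int b_{lr}^2=|I_l|$. Define the predictor
$$
\varphi(x)(t)=\sum_{l,r}h_{lr}(x)\,b_{lr}(t)\,v_l .
$$
On $I_l$ we have $\varphi(x_i)=g_iv_l$, where $g_i\ge0$ and $\int_{I_l}g_i^2=\rho_i^l|I_l|$. For $t\in I_l$, set
$$
\gamma_i(t)=t_{l-1}+\frac1{\rho^l_i}\int_{t_{l-1}}^t g_i^2,
$$
or $\gamma_i(t)=t$ if $\rho_i^l=0$. Then $\gamma_i$ is weakly increasing and absolutely continuous, and it maps the closure of each $I_l$ onto itself. Moreover, $q_i*\gamma_i=\varphi(x_i)$ almost everywhere. Hence $[\varphi(x_i)]=[q_i]$ for all $i$.

*Part 1.* Replace $q$ and $\rho$ by their averages $\bar q$ and $\bar\rho$ over dyadic intervals. Since $\mathcal C$ is closed and convex, $\bar\rho$ takes values in $\mathcal C$. As the partition is refined, $\bar q\to q$ in $\mathbb L_2$, and $\bar\rho\to\rho$ boundedly almost everywhere. So $\sqrt{\bar\rho_i}\,\bar q\to q_i$ in $\mathbb L_2$, and part 2 together with (2) gives $\mathrm{RSS}=0$. Splines approximate every element of $\mathbb L_2$ as $K\to\infty$, so $\mathrm{RSS}_K\to0$.

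*Part 3.* Group the knot intervals into consecutive blocks $I_l$ of $n(m+1)$ intervals each, and add any remainder to the last block. On each block, replace $q$ and $\rho$ by their values at the left end point. This changes each $q_i$ by at most $2Ln(m+1)/K$ in norm.

Every block contains $n$ B-splines of degree $m$ with non-overlapping supports. Taking the $b_{lr}$ to be multiples of these shows that the modified data have $\mathrm{RSS}_K=0$. Now apply (2). ∎

### A.3 Proof of Lemma 2.4

*Part 1.* We use Gaussian rounding, in the spirit of Nemirovski et al. (1999). Write $\mathbf 1+\xi=\sum_ru_r^2$ with $u_r\in V_1$. Put $\zeta=\sum_rg_ru_r$, with independent standard normal $g_r$, and let $Z=\max_i|\zeta_i|$.

Each $\zeta_i$ has variance at most $2$, so $\mathbb E\exp(\zeta_i^2/8)\le\sqrt2$. Jensen's inequality gives $\mathbb EZ^2\le8\log(2n)$.

The vector $Z\mathbf 1+\zeta$ lies in $V_1$ and is non-negative, so its square lies in $\mathcal C$. By symmetry, $\mathbb E(Z\zeta)=0$. Therefore
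$$
\mathbb E(Z\mathbf 1+\zeta)^2=(\mathbb EZ^2)\mathbf 1+\mathbf 1+\xi\in\mathcal C .
$$
Adding a non-negative multiple of $\mathbf 1$ gives $\Lambda_n\mathbf 1+\xi\in\mathcal C$.

*Part 2.* The polynomial $\frac12\{1+(x-x_0)^\top A(x-x_0)\}$ equals $1$ on the design. It has the form $z^\top G_0z$ with $G_0\succ0$ and $z=(1,x)$. The linear map $G\mapsto(z_i^\top Gz_i)_i$ from the symmetric matrices onto $V_2$ is open. Hence $\mathcal P$ contains a neighbourhood of $\mathbf 1$ in $V_2$, and by part 1 so does $\mathcal C$.

*Part 3.* For an ellipsoidal design, part 2 gives $\mathbf 1\in\operatorname{int}\mathcal C\subseteq\operatorname{int}\mathcal P$.

Conversely, let $\mathbf 1\in\operatorname{int}\mathcal P$. Then $V_2=\mathbb R^n$. Also $\mathbf 1-\delta(|z_i|^2)_i\in\mathcal P$ for small $\delta>0$, so $z_i^\top Gz_i=1$ for all $i$ and some $G\succ0$. Completing the square shows that $(x_i-x_0)^\top A(x_i-x_0)$ is independent of $i$, for some $A\succ0$ and some $x_0$. If its value is positive, we have the required ellipsoid. If it is zero, all design points coincide and trivially lie on an ellipsoid. ∎

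### A.4 Proof of Theorems 2.6 and 2.7

We begin with Theorem 2.7. After a common re-parametrization and a common scaling of all data, we may assume that $q=T$ is the unit tangent, a $C^1$ function.

The vectors $T(t)$ and $\dot T(t)$ form an orthogonal basis of $\mathbb R^2$ for almost every $t$. Hence the functions
$$
fT+g\dot T,\qquad f\in C[0,1],\quad g\in C_c^\infty(0,1),
$$
have trivial orthogonal complement and are dense in $\mathbb L_2$. By (2), the quantity $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\sqrt{\mathrm{RSS}}$ is Lipschitz in the coefficients of the polynomial $v$. It therefore suffices to treat coefficients of this form.

Then $v(x_i)=f_iT+g_i\dot T$, where $(f_i(t))_i$ and $(\dot g_i(t))_i$ lie in $V_2$ for every $t$. Put
$$
\lambda_i=f_i-\tfrac12\dot g_i,\qquad\rho_i=1+2\varepsilon\lambda_i,\qquad\gamma_i=\mathrm{id}+\varepsilon g_i .
$$
For small $\varepsilon$ we have $\gamma_i\in\Gamma$, and Lemma 2.4(2) gives $\rho(t)\in\mathcal C$ for all $t$. By Lemma 2.3, the data $p_i=(\sqrt{\rho_i}\,T)*\gamma_i$ have $\mathrm{RSS}=0$. On the other hand, uniformly in $t$,
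$$
p_i=T+\varepsilon\big(\lambda_i+\tfrac12\dot g_i\big)T+\varepsilon g_i\dot T+o(\varepsilon)=q+\varepsilon v(x_i)+o(\varepsilon).
$$
Theorem 2.7 now follows from (2).

We turn to Theorem 2.6. If $V_2=\mathbb R^n$, any $v_1,\dots,v_n$ are the values of an $\mathbb L_2$-valued quadratic polynomial. So (a) implies (b). The equivalence of (a) and (c), for any $q\neq0$, follows from (3) and Lemma 2.4(3).

Suppose that (a) fails, and scale so that $\|q\|=1$. The point $\mathbf 1$ lies on the boundary of the cone $\mathcal P$. Hence there is a unit vector $w$ with $w\cdot\mathbf 1=0$ and $w\cdot\rho\le0$ for all $\rho\in\mathcal P$.

Let $q_i=q+\varepsilon v_i$, so that $\|q_i\|=1+\varepsilon\langle q,v_i\rangle+O(\varepsilon^2)$. We need only consider predictors whose loss is at most that of the constant predictor $q$, which is $O(\varepsilon^2)$. For these, (1) gives $r_i:=\|\varphi(x_i)\|=1+O(\varepsilon)$. By Lemma 2.2,
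$$
0\ge\sum_iw_ir_i^2=2\sum_iw_i(r_i-1)+O(\varepsilon^2).
$$
By (1) and the Cauchy–Schwarz inequality, the square root of the loss is at least
$$
\sum_iw_i(\|q_i\|-r_i)\ge\varepsilon\sum_iw_i\langle q,v_i\rangle-O(\varepsilon^2).
$$
This proves (4). The choice $v_i=w_iq$ shows that (b) fails. ∎

### A.5 Proof of Theorem 2.8

We use three standard facts about sets definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996):

- dimension is additive over fibres of constant dimension and does not increase under projection;
- the frontier $\overline E\setminus E$ of a non-empty set $E$ has smaller dimension than $E$;
- a subset of $\mathbb R^M$ of dimension less than $M$ has measure zero.

Let $T$ be the unit tangent. Let $S$ be the sphere of affine maps $\psi:\mathbb R^k\to\mathbb R^d$ with $\sum_i|\psi(x_i)|^2=1$, which has dimension $d(k+1)-1$. By general position, no $\psi\in S$ vanishes at $k+1$ design points. By compactness, there is $c_0>0$ such that every $\psi\in S$ satisfies $|\psi(x_i)|\ge c_0$ for at least $n-k$ indices $i$.

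*Step 1: an exceptional set.* Let $\mathcal B$ be the set of tuples $(B_1,\dots,B_n)$ of $d\times d$ matrices with the following property. There are an index set $I$ of size $n-k$, a map $\psi\in S$, and numbers $s_i\in[0,1]$ and $r_i>0$, such that
$$
\psi(x_i)=r_i(\mathrm{Id}+B_i)T(s_i)\qquad(i\in I).
$$
This set is definable. For fixed $I$, $\psi$, $s_i$ and $r_i$, the display imposes $d(n-k)$ independent linear conditions. Since $n-k\ge3(k+1)$ and $3(d-2)\ge d$,
$$
\dim\mathcal B\le nd^2-d(n-k)+2(n-k)+d(k+1)-1<nd^2 .
$$
The set $\{(\varepsilon,A):\varepsilon>0,\ \varepsilon A\in\mathcal B\}$ thus has dimension at most $nd^2$, and its frontier has dimension less than $nd^2$. So, for almost every $A=(A_1,\dots,A_n)$, the point $(0,A)$ is not in its closure. For such an $A$, there is $c_1>0$ with
$$
\operatorname{dist}(\varepsilon A,\mathcal B)\ge c_1\varepsilon
$$
in the Frobenius norm, for all small $\varepsilon$.

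*Step 2: a pointwise inequality.* Let $\psi\in S$ and $p_i=r_i(\mathrm{Id}+\varepsilon A_i)T(s_i)$, with arbitrary $r_i\ge0$ and $s_i\in[0,1]$. Put $\eta^2=\sum_i|\psi(x_i)-p_i|^2$.

Suppose that $\eta\le c_0/2$ and $\|\varepsilon A_i\|_{\rm op}\le1$ for all $i$. Then $r_i\ge c_0/4$ for $n-k$ indices. For these indices, add the matrix $(\psi(x_i)-p_i)T(s_i)^\top/r_i$ to $\varepsilon A_i$. This produces a point of $\mathcal B$ within distance $4\eta/c_0$ of $\varepsilon A$. Hence $\eta\ge c_2\varepsilon$, where $c_2=c_0c_1/4$. For small $\varepsilon$, the same bound holds trivially when $\eta>c_0/2$.

By homogeneity, every affine $\psi$ and all such $p_i$ satisfy
$$
\sum_i|\psi(x_i)-p_i|^2\ge c_2^2\varepsilon^2\sum_i|\psi(x_i)|^2 .
$$

*Step 3: integration.* Let $q_i=q+\varepsilon A_iq$. Apply the last inequality with $\psi=\varphi(\cdot)(t)$ and $p_i=(q_i*\gamma_i)(t)$. Integrate over $t$ and minimize over the $\gamma_i$. The loss of $\varphi$ is then at least $c_2^2\varepsilon^2\|\varphi(x_1)\|^2$.

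For small $\varepsilon$, (1) shows that every near-minimizer has $\|\varphi(x_1)\|\ge\|q\|/2$. Hence $\mathrm{RSS}\ge c_2^2\varepsilon^2\|q\|^2/4$. ∎

### A.6 Proof of Lemma 3.1

Here $V_1$ consists of the additive $a\times b$ arrays. For sign vectors $e\in\{\pm1\}^a$ and $f\in\{\pm1\}^b$, the arrays $u^\pm_{rs}=1\pm(e_r+f_s)/2$ are additive and non-negative, and
$$
\tfrac13\big\{(u^+_{rs})^2+(u^-_{rs})^2\big\}=1+\tfrac13e_rf_s .
$$
Thus $\mathcal C$ contains $\mathbf 1+\frac13\operatorname{conv}\{ef^\top\}$.

For any matrix $W$, Khinchin's inequality with the optimal constant (Szarek, 1976) gives
$$
\max_{e,f}\sum_{r,s}W_{rs}e_rf_s\ \ge\ \mathbb E_e\sum_s\Big|\sum_rW_{rs}e_r\Big|\ \ge\ \frac1{\sqrt2}\sum_s\Big(\sum_rW_{rs}^2\Big)^{1/2}\ \ge\ \frac1{\sqrt{2a}}\sum_{r,s}|W_{rs}| .
$$
Comparing support functions shows that $\operatorname{conv}\{ef^\top\}$ contains every matrix whose entries are at most $(2a)^{-1/2}$ in absolute value. Now apply (3). ∎

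### A.7 Proof of Theorem 3.2

*Maximal size.* Polynomials of degree at most two form a space of dimension $\binom{k+2}2$. On an ellipsoidal design, a non-zero one vanishes. Hence $n\le\binom{k+2}2-1=k(k+3)/2$.

The quadratics that vanish on the unit sphere are exactly the multiples of $|x|^2-1$. The restrictions of quadratics to the sphere therefore form a space of dimension $k(k+3)/2$. So some $k(k+3)/2$ points of the sphere impose independent conditions. By Lemma 2.4(3) and (3), this design fits a positive level that does not depend on $q$. Conversely, every design that fits a positive level is ellipsoidal.

*Lower bound.* Any $k+1$ affinely independent points fit all data. This settles the case $18\sigma^2>1$. Otherwise, apply Lemma 3.1 with
$$
a=\min\{\lfloor1/(18\sigma^2)\rfloor,\ \lfloor k/2\rfloor+1\},\qquad b=k+2-a .
$$
Then $a\ge\min\{\sigma^{-2}/36,\,k/2\}$ and $b\ge k/2$, which gives the bound.

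*Upper bound.* We already know that $n\le2k^2$. We now use the following theorem of Batson et al. (2012). If $v_1,\dots,v_n\in\mathbb R^p$ satisfy $\sum_iv_iv_i^\top=\mathrm{Id}$ and $B>1$ is an integer, then there are weights $s_i\ge0$, at most $Bp$ of them non-zero, with
$$
\mathrm{Id}\preceq\sum_is_iv_iv_i^\top\preceq\kappa\,\mathrm{Id},\qquad\kappa=\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^2 .
$$
Apply it to the rows of a matrix whose columns are an orthonormal basis of $V_1$, so that $p\le k+1$. It follows that
$$
\sum_i\rho_i\le\sum_is_i\rho_i\le\kappa\sum_i\rho_i\qquad(\rho\in\mathcal P).
$$
In particular, $\sum_is_i\ge n$. Take $B=\lceil36/\sigma^2\rceil\le37/\sigma^2$. Then $\kappa\le(1+0.4\sigma)^2<1+\sigma$.

Suppose that the design fits level $\sigma$ and that $n\ge2B(k+1)$. Let $\rho_i=1+\sigma$ where $s_i>0$, and $\rho_i=1-\sigma$ elsewhere. Then $\sum_i\rho_i\le n$, and $\rho\in\mathcal P$ by (3). Therefore
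$$
(1+\sigma)n\le\sum_is_i\rho_i\le\kappa n,
$$
a contradiction. Hence $n<74(k+1)/\sigma^2\le148k/\sigma^2$. ∎

### A.8 Proof of Theorem 3.3

*Gaussian covariates.* The spaces $V_1$ and $V_2$, and the property of lying on an ellipsoid, are invariant under invertible affine maps of the covariates. We may thus take $x_i\sim N(0,\mathrm{Id})$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. For symmetric $A$, put $\mathcal L(A)=P(x_i^\top Ax_i)_i$.

Koehler and Sohn (2026, Theorems 1.2 and 1.9) prove that the following hold with probability tending to one, for positive constants depending only on $\alpha$.

- **(K1)** If $\alpha<1/4$, there is $R\succ0$ with $x_i^\top Rx_i=1$ for all $i$ and $\lambda_{\max}(R)\le C\lambda_{\min}(R)$.
- **(K2)** If $\alpha<1/2$, every $y$ in the range of $\mathcal L$ equals $k^{-1/2}\mathcal L(\Delta)$ for some symmetric $\Delta$ with
$$\|\Delta\|_{\rm op}\le C\big(\|y\|_2/k+k^{-1/2}(\log k)^4\|y\|_\infty\big).$$
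- **(K3)** If $\alpha>1/4$, then $\|\mathcal L(A)\|_2^2\ge c\,n/k$ for all $A\succeq0$ with $\operatorname{tr}A=1$.

Let $\alpha<1/4$. With probability tending to one, $|x_1|^2\le2k$, and then (K1) gives $\lambda_{\min}(R)\ge1/(2Ck)$. The matrices $x_ix_i^\top$ are almost surely linearly independent, so $\mathcal L$ has range $\mathbf 1^\perp$.

Given $\xi\in[-1,1]^n$, apply (K2) to $y=k^{-1/2}P\xi$. This yields $\Delta$ and $\tau\in\mathbb R$ with
$$
x_i^\top\Delta x_i=\xi_i+\tau\quad\text{for all }i,\qquad\|\Delta\|_{\rm op}\le C'/\sqrt k .
$$
Taking $i=1$ shows that $|\tau|\le C''\sqrt k$. Let $\eta=c'/\sqrt k$, where $c'>0$ is small and depends only on $\alpha$. Then $(1-\eta\tau)R+\eta\Delta$ is positive semidefinite, and its quadratic form takes the values $1+\eta\xi_i$ on the design.

So $[1-\eta,1+\eta]^n\subseteq\mathcal P$, and the design is ellipsoidal. By Lemma 2.4(1) and (3), it fits level $\eta/\Lambda_n$.

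Now let $\alpha>1/4$. Statement (K3) excludes centred ellipsoids, and we must exclude all others as well. Let $w$ be the point of least norm in the compact convex set $\{\mathcal L(A):A\succeq0,\ \operatorname{tr}A=1\}$. Then $w\perp\mathbf 1$, and
$$
\sum_iw_i\,x_i^\top Ax_i\ge|w|^2\qquad(A\succeq0,\ \operatorname{tr}A=1).
$$
By (K3), $|w|^2\ge c_3k$ with probability tending to one, for a constant $c_3>0$.

The vector $w$ is unchanged when the $x_i$ are multiplied by independent random signs. Averaging over these signs gives, for large $k$,
$$
\mathbb E\bigg[\frac{|\sum_iw_ix_i|^2}{|w|^2};\ w\ne0\bigg]\le\mathbb E\max_i|x_i|^2\le2k .
$$
Fix $\omega>0$. Except on an event of probability at most $2/\omega^2$, we have $|\sum_iw_ix_i|\le\omega\sqrt k\,|w|$.

Since $k/n\to0$, the following also hold with probability tending to one, for any fixed $H>1$:

- $\|n^{-1}\sum_ix_ix_i^\top\|_{\rm op}\le2$ and $|n^{-1}\sum_ix_i|\le1$;
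- every half-space $\{x:u\cdot x\ge H\}$ with $|u|=1$ contains a design point, by the Vapnik–Chervonenkis inequality for half-spaces.

Suppose that all these events occur and that the design lies on an ellipsoid. Write its equation as
$$
x_i^\top Ax_i+b\cdot x_i=b_0,\qquad A\succ0,\quad\operatorname{tr}A=1 .
$$
Multiplying by $w_i$ and summing gives $|w|^2\le|b|\,\omega\sqrt k\,|w|$. Hence $|b|\ge\sqrt{c_3}/\omega$.

Averaging the equations gives $b_0\le2+|b|$, whereas $b_0\ge\max_ib\cdot x_i\ge H|b|$. Hence $|b|\le2/(H-1)$. For $H>1+2\omega/\sqrt{c_3}$, the two bounds contradict each other. The probability of lying on an ellipsoid therefore has limit superior at most $2/\omega^2$, and $\omega$ was arbitrary.

*Binary covariates.* The design lies on a sphere, and $\dim V_2\le1+k+\binom k2$. This settles the case $\alpha>1/2$.

For $\alpha<1/2$, we use the following result of Abbe et al. (2015). Fix $\delta>0$, and take $n\le(1-\delta)k^2/2$ independent uniform points of $\{0,1\}^k$. Their vectors of square-free monomials of degree at most two are linearly independent over $\mathbb F_2$, with probability tending to one. On this event, some $n\times n$ minor is odd and hence non-zero over $\mathbb R$. Therefore $V_2=\mathbb R^n$. ∎

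### A.9 Proof of Corollaries 4.1 and 4.2

Part 1 of Corollary 4.1 is immediate, because permuted responses still lie in $\mathcal U_\sigma(q)$.

For part 2, let $\mu\in\mathbb L_2$ and $s=\sup_\gamma\langle\mu,q*\gamma\rangle$. For $c\ge0$, we have $\mathrm d([cq],[\mu])^2=c^2\|q\|^2-2cs+\|\mu\|^2$. Hence
$$
\mathbb E\,\mathrm d([q_i],[\mu])^2=\varepsilon^2\|q\|^2+\mathrm d([q],[\mu])^2 .
$$
So $[q]$ is the unique Fréchet mean, and the variance is as stated. Since $|(1\pm\varepsilon)^2-1|\le\sigma$, we have $\mathrm{RSS}=0$. Along a minimizing sequence, each fitted value thus converges to $[q_i]$, which is at distance $\varepsilon\|q\|$ from $[q]$.

For Corollary 4.2, scale so that $\|q\|=1$, and let $\Pi$ be the orthogonal projection onto $V_2$. By (1), $\mathrm{TSS}=\varepsilon^2\sum_i(\xi_i-\bar\xi)^2$ for small $\varepsilon$.

By Lemma 2.4(2), $\rho=\mathbf 1+2\varepsilon\Pi\xi$ lies in $\mathcal C$ for small $\varepsilon$. Lemma 2.3 and (2) then give
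$$
\sqrt{\mathrm{RSS}}\le\big|\mathbf 1+\varepsilon\xi-\sqrt\rho\,\big|=\varepsilon|\xi-\Pi\xi|+O(\varepsilon^2).
$$
Conversely, the fitted norms $r=(\|\varphi(x_i)\|)_i$ of a near-minimizer satisfy $r=\mathbf 1+O(\varepsilon)$, and $r^2\in V_2$ by Lemma 2.2. So
$$
r=\tfrac12(\mathbf 1+r^2)-\tfrac12(r-\mathbf 1)^2
$$
is within $O(\varepsilon^2)$ of $V_2$. Now (1) gives the matching lower bound on $\sqrt{\mathrm{RSS}}$. Hence
$$
\tilde R^2\longrightarrow1-\frac{|\xi-\Pi\xi|^2}{\sum_i(\xi_i-\bar\xi)^2}.
$$
For standard Gaussian $\xi$, rotational invariance in $\mathbf 1^\perp$ shows that the last fraction has expectation $(n-\dim V_2)/(n-1)$. Substituting into the definition of $\tilde R^2_{\rm adj}$ completes the proof. ∎
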